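# Counting Defectives via Linear Measurements Modulo $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Flodin and Mazumdar showed that approximating the sparsity $d\le D$ of an arbitrary vector in $\mathbb F_p^n$, $p<n$, takes $\Theta(D\log_p\frac nD)$ linear measurements, the same order as recovering the vector. We determine, up to logarithmic factors, how far this can be improved when the vector is the 0/1 indicator of a set of defectives. Let $p\le D\le n$ and $0\le\varepsilon\le1$. A non-adaptive scheme that approximates $d$ within a factor $1+\varepsilon$ on every such input needs $\Omega(T/\log^{10}D)$ measurements, and $O(T\log\frac{2n}D)$ suffice, where

$$T=\min\Big\{D,\ \frac{D}{\varepsilon p},\ \frac{D^2}{p^2},\ \frac np\Big\}.$$

For exact counting we prove sharper bounds. Fix $\delta\in(0,1)$, assume $16p\le D\le p^{2-\delta}$ and $\log n\le p^{\delta/2}$, and put $K=D/p$. The number of measurements is then $\Theta(n/p)$ if $n/p\le K^2$, and otherwise lies between $\Omega(K^2\log\frac np/\log K)$ and $O(K^2\log\frac np)$. The lower bounds rest on a theorem that replaces the columns of a matrix modulo $p$ by low-dimensional real vectors. Its proof uses the reverse Minkowski theorem.

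## I. Introduction

Consider $n$ items of which an unknown number $d$ are defective, and let $\mathbf x\in\{0,1\}^n$ indicate the defective ones. We choose a matrix $M\in\mathbb F_p^{m\times n}$, for a prime $p$, and observe

$$M\mathbf x=\mathbf b. \tag{1}$$

Each row, or measurement, is a weighted counter that wraps around at $p$. Given an upper bound $D\ge d$, we want to compute from $\mathbf b$ an estimate $\hat d$ with

$$\frac d{1+\varepsilon}\le\hat d\le(1+\varepsilon)d. \tag{2}$$

The matrix is fixed in advance, and (2) must hold for every input with $0\le d\le D$. The case $\varepsilon=0$ is exact counting. If $D<p$, one all-ones row determines $d$, so we assume $p\le D\le n$. Prime fields are the general case: on 0/1 inputs, a row over $\mathbb F_{p^e}$ is the same thing as $e$ rows over $\mathbb F_p$.

Agarwal, Flodin and Mazumdar [1] studied deterministic sparsity estimation for both group tests and linear measurements. Their group testing bounds were sharpened by Bshouty and Haddad-Zaknoon [5]. Over $\mathbb F_p$ they showed that a constant-factor approximation takes $\Theta(D\log_p\frac nD)$ rows, so that only the constant can be improved. However, their lower bound uses inputs whose nonzero entries are arbitrary field elements. It does not apply to indicator vectors, and we will see that these can be polynomially cheaper.

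To our knowledge, the available lower bounds for indicator vectors come from zero-sum theory. A nonempty set of at most $D$ columns with sum zero cannot be told apart from the empty set. Olson's theorem [14] therefore gives $m\ge D/(p-1)$, and the recent bound of Han and Zhang [10] on the Erdős–Ginzburg–Ziv constant gives $m\ge\frac12\log\frac np$. In the other direction, Bitz, Griffith and He [4] used random 0/1 columns to avoid zero sums of a prescribed length. Zero sums alone can never prove more than $O(\frac Dp\log\frac{2n}D)$, because we construct a matrix with that many rows that gives a 2-approximation. To capture the cost of accuracy, one has to find two sets of slightly different sizes with the same sum.

We find such sets by passing to real linear algebra. Two earlier arguments are close in spirit. Zakharov [17] reduced the Erdős–Ginzburg–Ziv problem to convex geometry, for fixed dimension and $p\to\infty$. Ganguly [8] proved a quadratic lower bound for deterministic frequency estimation by passing from a kernel lattice to a real subspace, using integer inputs with large entries; see also [13]. Here the dimension may be polynomial in $p$ or larger, and the inputs must be 0/1 vectors of weight at most $D$.

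Section II gives the obstruction behind our lower bounds. In Section III we prove the main tool. It attaches low-dimensional real vectors to a constant fraction of any long enough sequence in a finite abelian group, so that real relations can be rounded to relations with coefficients $0,\pm1$.

In Section IV we show, for $0\le\varepsilon\le1$, that the optimal number of rows is

$$T=\min\Big\{D,\ \frac{D}{\varepsilon p},\ \frac{D^2}{p^2},\ \frac np\Big\} \tag{3}$$

up to polylogarithmic factors. (The second term is omitted when $\varepsilon=0$.) Ignoring such factors, the bound of [1] improves by a factor $p$ for constant $\varepsilon$. The saving disappears when $\varepsilon\le1/p$, $D\ge p^2$ and $n\ge pD$, where counting is as hard as identification. This lower bound goes beyond Olson's only when $p$ exceeds a power of $\log D$.

In Section V we treat exact counting more precisely, under the assumptions listed below Table I. The resulting bounds have the same form as the classical ones for identifying $D/p$ defectives among $n/p$ items by non-adaptive group testing [7].

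**Table I. Number of measurements over $\mathbb F_p$, with $K=D/p$**

| Input and task | Lower bound | Upper bound |
|---|---|---|
| Arbitrary entries, constant factor [1] | $\Omega(D\log_p\frac nD)$ | $O(D\log_p\frac nD)$ |
| 0/1 entries, $0\le\varepsilon\le1$ | $\Omega(T/\log^{10}D)$ | $O(T\log\frac{2n}D)$ |
| 0/1 entries, exact, $n/p\ge K^2$ (†) | $\Omega(K^2\log\frac np/\log K)$ | $O(K^2\log\frac np)$ |
| 0/1 entries, exact, $n/p\le K^2$ (†) | $\Omega(n/p)$ | $O(n/p)$ |

(†) Assuming $16p\le D\le p^{2-\delta}$ and $\log n\le p^{\delta/2}$ for a fixed $\delta\in(0,1)$.

## II. Preliminaries and an Obstruction to Approximability

Logarithms are to base 2, except for $\ln$, and $[n]=\{1,\dots,n\}$. A vector is *ternary* if its entries lie in $\{0,\pm1\}$. For $A\subseteq[n]$ we regard $\mathbb R^A$ as a coordinate subspace of $\mathbb R^n$. Unmarked norms and distances are Euclidean.

We call $M$ *$(D,\varepsilon)$-counting* if some decoder achieves (2) for all $\mathbf x\in\{0,1\}^n$ of weight at most $D$. The following is the form of the approximability condition of [1] that we need.

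**Lemma 1.** *If $M$ is $(D,\varepsilon)$-counting, then every ternary $\mathbf z$ with $M\mathbf z=0$ and $\|\mathbf z\|_1\le D$ satisfies $\sum_iz_i\le2\varepsilon D$.*

*Proof.* The positive and negative parts of $\mathbf z$ are valid inputs with the same measurements. Their weights therefore satisfy $d_+\le(1+\varepsilon)^2d_-$. Hence $d_+-d_-\le(1-(1+\varepsilon)^{-2})d_+\le2\varepsilon D$. ∎

For a lattice $L$, we write $\det L$ for its covolume in its span, with $\det\{0\}=1$, and $L^*$ for its dual in that span. A sublattice $L\subseteq\Lambda$ is *primitive* if $L=\Lambda\cap\operatorname{span}L$. Primitive sublattices satisfy

$$\det(L+L')\det(L\cap L')\le\det L\,\det L', \tag{4}$$

as one sees by projecting orthogonally to $L\cap L'$ and applying Hadamard's inequality. If $J$ is a primitive sublattice of $L^*$, then $J^*$ is the projection of $L$ onto $\operatorname{span}J$. Consequently

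$$\det J=\frac{\det(L\cap J^\perp)}{\det L},\qquad \operatorname{rk}(L\cap J^\perp)=\operatorname{rk}L-\operatorname{rk}J. \tag{5}$$

We use the following known results.

- **Reverse Minkowski theorem** (Regev and Stephens-Davidowitz [15]). If $L$ has rank at most $N$ and all its sublattices have determinant at least 1, then $\sum_{y\in L}e^{-\pi\tau^2\|y\|^2}\le3/2$ for $\tau=10(\log N+2)$.

- **Vector rounding** (Banaszczyk [3], with the reduction of [12]). Let $v_i\in\mathbb R^N$ be finitely many vectors with $\|v_i\|\le1$, and let $\theta_i\in[0,1]$. There are $\xi_i\in\{0,1\}$ with $\|\sum_i(\xi_i-\theta_i)v_i\|_\infty=O(\sqrt{\log 2N})$.

- **Sauer–Shelah lemma** [16]. A family of more than $\sum_{i<s}\binom Ni$ vectors in $\{0,1\}^N$ exhibits all $2^s$ patterns on some set of $s$ coordinates.

- **Rank bound** (Alon [2]). Suppose a real $N\times N$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\eta$, where $N^{-1/2}\le\eta<1/4$. Then its rank is $\Omega\big(\frac{\log N}{\eta^2\log(1/\eta)}\big)$.

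- **Olson's theorem** [14]. Any sequence of $m(p-1)+1$ vectors in $\mathbb F_p^m$ has a nonempty subsequence with sum zero.

## III. From Modular Measurements to Real Measurements

Throughout this section $G$ is a finite abelian group and $g_1,\dots,g_n\in G$. For $\mathbf z\in\mathbb Z^n$ we write $g(\mathbf z)=\sum_iz_ig_i$. We fix a positive integer $h\ge\log|G|$ and a real number $t\ge2$.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that $w\ge2$, $n\ge4w$ and*

$$h\,t^6\log^9w\le c_0w.$$

*Then there are a set $V\subseteq[n]$ with $|V|\ge n/4$ and vectors $(u_i)_{i\in V}$ in a real space of dimension at most $h/\log t$ such that the following holds. Whenever $\mathbf a\in\mathbb Z^V$ and $\mu\in[-1,1]^V$ satisfy $\sum_ia_iu_i=\sum_i\mu_iu_i$, there is a ternary $\mathbf z\in\mathbb Z^n$ with*

$$g(\mathbf z)=g(\mathbf a),\qquad\|\mathbf z\|_1\le\|\mu\|_1+2w.$$

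The proof sets aside a small set of coordinates on which rounding errors can be corrected. We first correct them with bounded integer coefficients, and then replace those coefficients by ternary ones.

For $A\subseteq[n]$ let $\Lambda_A=\{\mathbf z\in\mathbb Z^A:g(\mathbf z)=0\}$. This lattice has index at most $2^h$ in $\mathbb Z^A$. Give each sublattice $L\subseteq\Lambda_A$ the cost

$$\kappa_A(L)=\log\det L+(|A|-\operatorname{rk}L)\log t.$$

Since $(\det L)^2$ is a positive integer, the minimum cost $\psi(A)$ is attained. Let $L_A$ be a minimizer of largest rank, let $E_A$ be its span, and put $r(A)=|A|-\dim E_A$. The lattice $L_A$ is a member of the canonical filtration of $\Lambda_A$; see [9], [15]. By minimality it is primitive in $\Lambda_A$, and hence in $\Lambda_{[n]}$. Comparing its cost with that of $\Lambda_A$ gives

$$r(A)\log t\le\psi(A)\le h. \tag{6}$$

**Lemma 3.** *Let $A\ne\emptyset$. For every $y\in E_A$ there is $\lambda\in L_A$ with $\|y-\lambda\|_\infty\le20\,t\log^{3/2}(2|A|)$.*

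*Proof.* Write $L=L_A$. For a primitive sublattice $J\subseteq L^*$ we have $\kappa_A(L\cap J^\perp)\ge\kappa_A(L)$. By (5), this says that $\det J\ge t^{-\operatorname{rk}J}$. Thus every sublattice of $tL^*$ has determinant at least 1. With $s=10t(\log|A|+2)$, the reverse Minkowski theorem gives

$$\sum_{v\in L^*\setminus\{0\}}e^{-\pi s^2\|v\|^2}\le\frac12.$$

We finish with the standard smoothing argument. By Poisson summation, for $y\in E_A$,

$$F(y):=\sum_{\lambda\in L}e^{-\pi\|y-\lambda\|^2/s^2}=\frac{s^{\operatorname{rk}L}}{\det L}\sum_{v\in L^*}e^{-\pi s^2\|v\|^2}\cos(2\pi\langle v,y\rangle).$$

Any two values of $F$ are therefore within a factor 3. Choose $X\in y-L$ with probability proportional to $e^{-\pi\|X\|^2/s^2}$. For $\xi\in E_A$, completing the square gives

$$\mathbb E\,e^{2\pi\langle X,\xi\rangle/s^2}=e^{\pi\|\xi\|^2/s^2}\,\frac{F(y-\xi)}{F(y)}\le3e^{\pi\|\xi\|^2/s^2}.$$

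Take $\xi$ to be the projection of $\pm b\,\mathbf e_j$ onto $E_A$. Markov's inequality gives $\Pr(|X_j|\ge b)\le6e^{-\pi b^2/s^2}$. For $b=s\sqrt{\log(2|A|)}$, these probabilities sum to less than 1 over $j\in A$. Finally, $s\le20t\log(2|A|)$. ∎

Define the *closure* of $A$ by

$$\operatorname{cl}(A)=\big\{i\in[n]:\ g_i=g(y)\text{ for some }y\in\mathbb Z^A\text{ with }\operatorname{dist}(y,E_A)\le1\big\}.$$

Taking $y=\mathbf e_i$ shows that $A\subseteq\operatorname{cl}(A)$.

**Lemma 4.** *If $A\subseteq A'$, then $L_A\subseteq L_{A'}$ and $\operatorname{cl}(A)\subseteq\operatorname{cl}(A')$. Moreover, every $X\subseteq[n]$ has a subset $A$ with $|A|\le2h$ and $X\subseteq\operatorname{cl}(A)$.*

*Proof.* Put $\phi(L)=\log\det L-\operatorname{rk}L\cdot\log t$, which differs from each cost function by a constant. By (4),

$$\phi(L_A+L_{A'})+\phi(L_A\cap L_{A'})\le\phi(L_A)+\phi(L_{A'}).$$

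Minimality of $L_A$ gives $\phi(L_A\cap L_{A'})\ge\phi(L_A)$, so $L_A+L_{A'}$ is a minimizer for $A'$. Since $L_{A'}$ is primitive and has largest rank, it contains $L_A$. Monotonicity of the closure follows.

For the second claim let $\Psi(A)=2\psi(A)-r(A)$. Then $\Psi(\emptyset)=0$ and $\Psi(A)\le2h$. We show that adding any $i\notin\operatorname{cl}(A)$ to $A$ raises $\Psi$ by at least 1. The required set can then be built greedily inside $X$.

Let $A'=A\cup\{i\}$ and $L^0=L_{A'}\cap\mathbb Z^A$, so that $L_A\subseteq L^0$. If $L^0=L_{A'}$, then $\psi(A')=\kappa_A(L^0)+\log t\ge\psi(A)+1$ and $r(A')\le r(A)+1$, which suffices.

Otherwise $L_{A'}=L^0\oplus\mathbb Z(b\mathbf e_i-y)$ for some integer $b\ge1$ and some $y\in\mathbb Z^A$ with $g(y)=bg_i$. In this case $r(A')=|A|-\operatorname{rk}L^0\le r(A)$, and

$$\psi(A')=\kappa_A(L^0)+\tfrac12\log\big(b^2+\operatorname{dist}(y,\operatorname{span}L^0)^2\big)\ge\psi(A).$$

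If $r(A')<r(A)$, we are done. If not, then $\operatorname{span}L^0=E_A$. Since $i\notin\operatorname{cl}(A)$, either $b\ge2$ or the distance exceeds 1. Hence $\psi(A')\ge\psi(A)+\frac12$, which again suffices. ∎

Next we remove large coefficients. Say that $U$ *$B$-simulates* a subset $X\subseteq U$ if, for every $\mathbf c\in\mathbb Z^X$ with $\|\mathbf c\|_\infty\le B$, some ternary $\mathbf z\in\mathbb Z^U$ has $g(\mathbf z)=g(\mathbf c)$.

**Lemma 5.** *Let $B$ be a power of two. Every set of $4hB^2$ indices $B$-simulates one of its subsets of size $4h$.*

*Proof.* Consider any set $Y$ of size $4s$ with $s\ge4h$. The map $g$ is constant on some family $\mathcal F\subseteq\{0,1\}^Y$ with

$$|\mathcal F|\ge2^{4s-h}>2^{3.25s}\ge\sum_{i<s}\binom{4s}i.$$

By the Sauer–Shelah lemma, $\mathcal F$ exhibits every pattern on some $Y'\subseteq Y$ of size $s$.

Given a ternary $\mathbf c\in\mathbb Z^{Y'}$, choose $\mathbf x,\mathbf x'\in\mathcal F$ such that $\mathbf x-\mathbf x'$ agrees with $\mathbf c$ on $Y'$. Then $\mathbf c-(\mathbf x-\mathbf x')$ is ternary, is supported on $Y\setminus Y'$, and has the same image under $g$ as $\mathbf c$.

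Now let $b$ be a positive integer. An integer vector on $Y'$ with entries of absolute value at most $2b$ is a sum of $2b$ ternary vectors. Keep $b$ of them and move the others to $Y\setminus Y'$ as above. The result is a vector on $Y$ with the same image and entries of absolute value at most $b$. Applying this step to $\log B$ nested sets, each a quarter the size of the previous one, proves the lemma. ∎

Lemma 5 gives no control over which subset is simulated. A sample compression argument, in the manner of Littlestone and Warmuth [11], shows that its closure can still be made large.

**Lemma 6.** *Let $B$ be a power of two, and let $R\subseteq[n]$ have size at least $4hB^2$. There are sets $X\subseteq U\subseteq R$ such that $|U|=4hB^2$, the set $U$ $B$-simulates $X$, and $|\operatorname{cl}(X)\cap R|\ge|R|/(30B^4)$.*

*Proof.* Put $\beta=1/(30B^4)$, and call a set *thin* if its closure contains fewer than $\beta|R|$ elements of $R$. By Lemma 4, a thin set of size $4h$ lies in the closure of one of its thin subsets of size $2h$.

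Draw $4h$ elements of $R$ without replacement, and fix $2h$ of the positions. Given that these positions form a thin set, the other $2h$ elements all lie in its closure with probability at most $\beta^{2h}$. So a random $4h$-subset is thin with probability at most $\binom{4h}{2h}\beta^{2h}\le(4\beta)^{2h}$.

For a random $U\subseteq R$ of size $4hB^2$, the expected number of thin $4h$-subsets is thus at most

$$(eB^2)^{4h}(4\beta)^{2h}=(4e^2/30)^{2h}<1.$$

Choose $U$ with no such subset and apply Lemma 5. ∎

*Proof of Theorem 2.* Let $B$ be the least power of two with $B\ge Ct\log^{3/2}w$, where $C$ is a large absolute constant. If $c_0$ is small enough in terms of $C$, then $124hB^6\le w$.

Start with $A=W=\emptyset$. As long as $R=[n]\setminus(W\cup\operatorname{cl}(A))$ has at least $n/2$ elements, apply Lemma 6 to $R$, add $X$ to $A$, and add $U$ to $W$. Each round removes at least $n/(60B^4)$ elements from $R$, so there are at most $31B^4$ rounds. At the end,

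$$|A|\le|W|\le124hB^6\le w.$$

The sets $U$ are disjoint, so $W$ $B$-simulates $A$. The set $V=\operatorname{cl}(A)\setminus W$ has at least $n/2-w\ge n/4$ elements.

For each $i\in V$ choose $y^i\in\mathbb Z^A$ with $g(y^i)=g_i$ and $\operatorname{dist}(y^i,E_A)\le1$. Let $u_i$ be the component of $y^i$ orthogonal to $E_A$. Then $\|u_i\|\le1$. By (6), these vectors lie in a subspace of $\mathbb R^A$ of dimension $r(A)\le h/\log t$.

Suppose that $\sum_ia_iu_i=\sum_i\mu_iu_i$. Write $\mu_i=\sigma_i|\mu_i|$ with $\sigma_i=\pm1$, and apply vector rounding to the vectors $(\sigma_iu_i,1)/\sqrt2$ with $\theta_i=|\mu_i|$. Setting $x_i=\sigma_i\xi_i$ gives a ternary $\mathbf x\in\mathbb Z^V$. For $C$ large enough,

$$\Big\|\sum_i(\mu_i-x_i)u_i\Big\|_\infty\le\frac B2,\qquad\|\mathbf x\|_1\le\|\mu\|_1+\frac B2.$$

Let $y=\sum_i(a_i-x_i)y^i\in\mathbb Z^A$, so that $g(y)=g(\mathbf a)-g(\mathbf x)$. The component of $y$ orthogonal to $E_A$ is $\sum_i(\mu_i-x_i)u_i$. By Lemma 3, its component in $E_A$ is within $\ell_\infty$-distance $B/2$ of some $\lambda\in L_A$.

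Hence $\|y-\lambda\|_\infty\le B$ and $g(y-\lambda)=g(y)$. Since $W$ $B$-simulates $A$, there is a ternary $\mathbf x'\in\mathbb Z^W$ with $g(\mathbf x')=g(y)$. The sets $V$ and $W$ are disjoint, so $\mathbf z=\mathbf x+\mathbf x'$ is ternary. It satisfies $g(\mathbf z)=g(\mathbf a)$ and $\|\mathbf z\|_1\le\|\mu\|_1+2w$. ∎

## IV. Defective Approximation Modulo $p$

Taking $p$ copies of a column changes the count but none of the measurements. We use Theorem 2 to turn such multiples into legal inputs. For real vectors $(u_i)_{i\in V}$, write

$$Z=\Big\{\sum_{i\in V}\mu_iu_i:\ \|\mu\|_\infty\le1,\ \|\mu\|_1\le D/2\Big\}.$$

**Corollary 7.** *Let $M\in\mathbb F_p^{m\times n}$ be $(D,\varepsilon)$-counting, where $8\le D\le n$. Put $h=\lceil m\log p+\log(2D+1)\rceil$, and suppose that $t\ge2$ satisfies*

$$h\,t^6\log^9D\le c_0D/4. \tag{7}$$

*Then there are real vectors $(u_i)_{i\in V}$ in dimension at most $h/\log t$, with $n/4\le|V|\le n$, such that*

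$$p(u_{a_1}+\dots+u_{a_k})\notin Z$$

*for every integer $k$ with $2\varepsilon D<pk\le D$ and all $a_1,\dots,a_k\in V$, not necessarily distinct.*

*Proof.* Apply Theorem 2 with $w=D/4$, $G=\mathbb F_p^m\times\mathbb Z_{2D+1}$ and $g_i=(M\mathbf e_i,1)$. If the displayed vector were in $Z$, there would be a ternary $\mathbf z$ with $\|\mathbf z\|_1\le D$ and

$$g(\mathbf z)=g\Big(p\sum_j\mathbf e_{a_j}\Big)=(0,pk).$$

Both $\sum_iz_i$ and $pk$ lie in $[-D,D]$, so they are equal as integers. This contradicts Lemma 1. ∎

In low dimension, some sum of this form can always be spread over many columns at small cost. The first half of the next proof is a version of the leverage-score reweighting of Cohen et al. [6].

**Lemma 8.** *Let $(u_i)_{i\in V}$ be $N$ real vectors in dimension at most $r$, where $r\ge1$. Let $k\ge1$ be an integer, and suppose that*

$$N\ge4pk,\qquad N\ge32pr\min\{k,\log N\}.$$

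*Then there are $a_1,\dots,a_k\in V$ and $\mu\in[-1,1]^V$ with*

$$\sum_i\mu_iu_i=p\sum_ju_{a_j},\qquad\|\mu\|_1\le pk+4p\sqrt{kr}.$$

*Proof.* Put $\alpha=2r/N$. We first find a set $V_0\subseteq V$ with $|V_0|\ge N/2$ and numbers $Q_{ia}$, for $i\in V$ and $a\in V_0$, such that

$$u_a=\sum_iQ_{ia}u_i,\qquad|Q_{ia}|\le\alpha,\qquad\sum_{a\in V_0}Q_{ia}^2\le\alpha. \tag{8}$$

For $\eta>0$ and $\omega\in(0,1]^V$, let $\Sigma=\eta I+\sum_i\omega_iu_iu_i^{\top}$. Choose $\omega$ to minimize $\ln\det\Sigma-\alpha\sum_i\ln\omega_i$. A minimum exists because this expression tends to infinity when any $\omega_i$ tends to 0.

At the minimum, $\tau_i:=\omega_iu_i^{\top}\Sigma^{-1}u_i\le\alpha$, with equality whenever $\omega_i<1$. Since $\sum_i\tau_i\le r$, the set $V_0=\{a:\omega_a=1\}$ has at least $N/2$ elements.

Set $Q_{ia}=\omega_iu_i^{\top}\Sigma^{-1}u_a$. The Cauchy–Schwarz inequality gives $|Q_{ia}|\le\alpha$. The inequality $\sum_{a\in V_0}u_au_a^{\top}\preceq\Sigma$ gives $\sum_aQ_{ia}^2\le\omega_i\tau_i\le\alpha$. Also $u_a-\sum_iQ_{ia}u_i=\eta\Sigma^{-1}u_a$, which has squared norm at most $\eta\alpha$. Let $\eta\to0$ along a sequence on which $V_0$ is constant and $Q$ converges. This proves (8).

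Now choose $a_1,\dots,a_k$ independently and uniformly from $V_0$, and put

$$\nu_i=p\sum_{j=1}^k\big(Q_{ia_j}-\mathbb E\,Q_{ia_j}\big),\qquad\mu=\nu+\frac{pk}{|V_0|}\mathbf 1_{V_0}.$$

By (8), $\sum_i\mu_iu_i=p\sum_ju_{a_j}$. The second summand of $\mu$ has $\ell_1$-norm $pk$ and entries at most $1/2$.

Each $\nu_i$ has variance at most $4p^2kr/N^2$. Hence $\mathbb E\|\nu\|_1\le2p\sqrt{kr}$, and $\|\nu\|_1\le4p\sqrt{kr}$ with probability at least $1/2$.

It remains to ensure that $\|\nu\|_\infty\le1/2$. Each of the $k$ terms of $\nu_i$ has absolute value at most $4pr/N$. If $k\le\log N$, the bound therefore always holds. Otherwise, since the variance is at most $pr/N$, Bernstein's inequality gives

$$\Pr\big(|\nu_i|>\tfrac12\big)\le2\exp\Big(-\frac{3N}{40pr}\Big)\le2N^{-3}.$$

Summed over $i$, this is less than $1/2$. ∎

In the rest of this section let $\bar\varepsilon=\max\{\varepsilon,p/D\}$, so that (3) reads $T=\min\{D,\ D/(\bar\varepsilon p),\ n/p\}$.

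**Theorem 9.** *Let $p\le D\le n$ and $0\le\varepsilon\le1$. Every $(D,\varepsilon)$-counting matrix $M\in\mathbb F_p^{m\times n}$ has*

$$m=\Omega\Big(\frac T{\log^{10}D}\Big),$$

*with an absolute implied constant.*

*Proof.* Olson's theorem gives $m\ge D/(p-1)$. If $\varepsilon>1/64$ or $D<32p$, then $T\le64D/p$ and we are done. So assume $\varepsilon\le1/64$ and $D\ge32p$. By deleting columns we may also assume $n\le D^2$, which leaves $T$ unchanged.

Let $h$ be as in Corollary 7, and suppose for a contradiction that

$$h\le\frac{c_0T}{256\log^9D}.$$

Since $T\le D$, condition (7) holds with $t=2$. We obtain $N$ vectors in dimension at most $h$, where $n/4\le N\le D^2$.

Take $k=\lfloor2\varepsilon D/p\rfloor+1$. Then

$$2\varepsilon D<pk\le\min\{D/16,\ 3\bar\varepsilon D\}.$$

In particular $N\ge4pk$. Since $pT\le n$, we also have $32ph\log N\le n/4\le N$. So Lemma 8 applies with $r=h$. Using $ph\le pT/256\le D/(256\bar\varepsilon)$, its vector $\mu$ satisfies

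$$\|\mu\|_1\le pk+4\sqrt{pk\cdot ph}\le\frac D{16}+4D\sqrt{\frac3{256}}<\frac D2.$$

This contradicts Corollary 7. The theorem follows because $h\le3m\log D$. ∎

We now give a construction that matches this bound up to logarithmic factors. It hashes the items into counters at several scales, so that on every input some hash function loses little to wrap-around.

**Theorem 10.** *Let $p\le D\le n$ and $\frac1{2p}\le\eta\le\frac12$. There is a 0/1 matrix with*

$$m=O\Big(\frac D{\eta p}\log\frac{2n}D\Big)$$

*rows and a decoder using $O(m)$ arithmetic operations such that, on every 0/1 input of weight $d\le D$, the estimate is an integer with $(1-\eta)d\le\hat d\le d$ and $\hat d\equiv d\pmod p$.*

*Proof.* **Construction:** For each scale $s\in\{D,D/2,D/4,\dots\}$ with $s\ge p$, put

$$b_s=\lceil600s/p\rceil,\qquad R_s=\big\lceil\eta^{-1}\ln(2e^2n/s)\big\rceil,$$

and choose $R_s$ independent uniformly random maps $[n]\to[b_s]$. Include one row for each bucket of each map, equal to the indicator of that bucket. The number of rows is $\sum_sb_sR_s=O(\frac D{\eta p}\log\frac{2n}D)$.

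The decoder reads each measurement as an integer in $\{0,\dots,p-1\}$, adds these integers over the buckets of each map, and returns the largest total. Every total is at most $d$ and congruent to $d$ modulo $p$. If $d<p$, every total equals $d$.

Fix a defective set of size $d\ge p$ and the scale with $s/2<d\le s$. Put $j=\lfloor\eta d/p\rfloor+1$. If a map at this scale has total less than $(1-\eta)d$, then there are $j$ disjoint sets of $p$ defectives, each contained in a single bucket. This has probability at most

$$\frac1{j!}\left(\binom dp b_s^{-(p-1)}\right)^j\le\left(\frac{e^2}\eta\Big(\frac{ed}{pb_s}\Big)^{p-1}\right)^j\le\left(\frac{e^2}\eta\,(4e^4)^{-(p-1)}\right)^j.$$

Since $1/\eta\le2p\le4^{p-1}$ and $4(p-1)-2\ge p$, the last expression is at most $e^{-pj}\le e^{-\eta d}$.

The probability that all $R_s$ maps fail on some set of size $d$ is therefore at most $(en/d)^de^{-\eta dR_s}\le e^{-d}$. These probabilities sum to less than 1, so some choice of maps works for all inputs. ∎

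**Corollary 11.** *For $p\le D\le n$ and $0\le\varepsilon\le1$, there is a $(D,\varepsilon)$-counting matrix with*

$$m=O\Big(\min\Big\{\frac np,\ D\log\frac{2n}D,\ \frac D{\bar\varepsilon p}\log\frac{2n}D\Big\}\Big)=O\Big(T\log\frac{2n}D\Big).$$

*Proof.* For the first bound, count disjoint blocks of at most $p-1$ items separately.

For the second, there are at most $(en/D)^{2D}$ pairs of distinct inputs. A uniformly random matrix confuses a given pair with probability $p^{-m}$, so $\lfloor2D\log_p(en/D)\rfloor+1$ rows suffice to distinguish all inputs.

The third bound is needed only when $\bar\varepsilon\ge1/p$. Apply Theorem 10 with $\eta=\bar\varepsilon/2$. If $\bar\varepsilon=\varepsilon$, then $1-\eta\ge1/(1+\varepsilon)$. If $\bar\varepsilon=p/D$, then $d-\hat d$ is a multiple of $p$ between 0 and $p/2$, so $\hat d=d$. ∎

## V. Exact Counting Modulo $p$

Two changes sharpen Theorem 9 when $\varepsilon=0$ and $D$ is polynomially smaller than $p^2$. We can take $t$ to be a small power of $p$, so that the real dimension is $O(m)$. We can also use the rank bound to recover the dependence on $n$.

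**Theorem 12.** *Fix $\delta\in(0,1)$. Suppose that $16p\le D\le p^{2-\delta}$, $D\le n$ and $\log n\le p^{\delta/2}$, and put $K=D/p$. The least number $m$ of rows of a $(D,0)$-counting matrix over $\mathbb F_p$ satisfies*

$$c_\delta\min\Big\{\frac np,\ \frac{K^2\log(n/p)}{\log K}\Big\}\ \le\ m\ \le\ C\min\Big\{\frac np,\ K^2\log\frac np\Big\},$$

*where $c_\delta>0$ depends only on $\delta$ and $C$ is absolute. In particular, $m=\Theta_\delta(n/p)$ if also $D\ge\sqrt{np}$.*

*Proof.* The upper bound follows from Corollary 11. Let $T_0$ be the minimum on the left. The assumptions give

$$T_0\le K^2\log n\le Dp^{-\delta/2}.$$

If $p$ is bounded in terms of $\delta$, so is $T_0$, and $m\ge1$ suffices. We may therefore assume that $p$ is large, and also that $m\le T_0$.

The integer $h$ of Corollary 7 then satisfies $h\le5m\log p\le5Dp^{-\delta/2}\log p$. Take $t=p^{\delta/24}$. For large $p$ we have $t\ge2$ and

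$$h\,t^6\log^9D\le5\cdot2^9\,Dp^{-\delta/4}\log^{10}p\le c_0D/4.$$

Corollary 7 with $k=1$ gives $N\ge n/4$ vectors such that $pu_a\notin Z$ for every $a\in V$. They lie in dimension at most $r:=120m/\delta$. It remains to show that $r=\Omega(T_0)$.

*Case 1: $n/p<K^4$.* Here $T_0\le\min\{n/p,4K^2\}$. If $N<32pr$, then $r>n/(128p)$. Otherwise Lemma 8 applies with $k=1$. Since $pu_a\notin Z$ for every $a$, we must have

$$D/2<p+4p\sqrt r\le5p\sqrt r,$$

and so $r>K^2/100$.

*Case 2: $n/p\ge K^4$.* The set $Z$ is compact and convex and contains 0. By separation, for each $a\in V$ there is a linear functional $f_a$ with

$$f_a(u_a)=1,\qquad\max_Zf_a<p.$$

Fewer than $\lfloor D/2\rfloor$ indices $i$ satisfy $|f_a(u_i)|\ge3/K$. Indeed, a suitably signed sum over $\lfloor D/2\rfloor\ge D/3$ such indices would be a point of $Z$ at which $f_a\ge p$.

Join each $a$ to those of its exceptional indices that differ from $a$. The resulting graph has average degree at most $D$. By Turán's theorem it has an independent set $I$ with

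$$|I|\ge\frac N{D+1}\ge\frac{n/p}{8K}\ge\sqrt{n/p}\ge K^2.$$

The matrix $(f_a(u_b))_{a,b\in I}$ has rank at most $r$ and unit diagonal. Its off-diagonal entries have absolute value at most $3/K$, and $|I|^{-1/2}\le3/K<1/4$. The rank bound gives $r=\Omega(K^2\log(n/p)/\log K)$. ∎

We have not closed the factor $\log K$ between these bounds, and we have made no attempt to optimize the exponent 10 in Theorem 9.

**Remark: Adaptive Tests.** The quadratic dependence on $D/p$ is a cost of non-adaptivity. Adaptively, $O(\frac Dp\log^2n)$ measurements count exactly.

Start with the block $[n]$ and the bound $D$. A block with fewer than $p$ items takes one measurement. On any other block, run Theorem 10 with $\eta=1/2$, using the block's current bound capped at its size. If $2\hat d<p$, the estimate is exact. Otherwise split the block in half and give each half the bound $2\hat d$. The bounds at any one depth sum to at most $4D$, so each of the $O(\log n)$ depths costs $O(\frac Dp\log n)$ measurements.
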